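# The Complexity Of Precomputation In Games With Transpositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Opening books are indexed by position, so one entry serves every move order which reaches it. Can good books still be found efficiently when memory is counted in this way? Orton (2021) gave polynomial time algorithms for best responses and equilibria in a model of precomputation which charges for each memorized history. This paper determines how far these results extend when the charge is per position, for acyclic games with positional policies. If the book is abandoned at its first miss, a best book against a fixed positional policy can still be found in polynomial time. Exact equilibria provably cannot. For an explicitly listed game with $n$ positions and memory price $\Theta(1/n)$, comparing the Nash value with a threshold is EXP-complete and needs deterministic time $2^{\Omega(n)}$, which is tight. The same game charged per history is solvable in polynomial time. Approximating the value is $\mathsf{P}^{\mathsf{NP}}$-hard at inverse polynomial accuracy and NP-hard at a small constant accuracy, and the only equilibrium may mix $2^{\Omega(n)}$ books.

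## 1 Introduction

A player with little time at the board can compensate by preparing moves beforehand. [Orton, 2021] models this as a meta-game. Each player memorizes the moves of a strong policy on a set of histories, pays a price $\lambda$ per history, and uses a weaker policy elsewhere. Theorems 3 and 4 of that paper find an approximate best response and an $\epsilon$-Nash equilibrium in time polynomial in the game length, the branching factor, $1/\lambda$ and $1/\epsilon$. Both algorithms work on the tree of histories.

Real preparation is not stored as a tree. In chess, 1.d4 Nf6 2.c4 e6 and 1.c4 e6 2.d4 Nf6 lead to the same position, and nobody memorizes the reply twice. Such *transpositions* can shrink a book exponentially, so a natural way to improve both theorems is to charge once per position. We show that this is possible for the first theorem and, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, impossible for the second.

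The closest earlier work concerns other models. A book forgets how a position was reached, which resembles imperfect recall. Imperfect recall makes game trees NP-hard to solve [Koller and Megiddo, 1992], even at constant accuracy, and their mixed value is $\mathsf{P}^{\mathsf{NP}}$-complete [Zhang et al., 2023; Carminati et al., 2026]. EXP-completeness is known for zero sum games whose payoffs are given by circuits [Feigenbaum et al., 1995] or formulas [Ianovski, 2014]. In verification, [Funke et al., 2020] show that it is NP-complete to find a small part of an acyclic Markov chain which reaches a goal with a given probability. These results do not settle our question. Our games have perfect information and are solvable by backward induction, and the price of memory is linear. Indeed, the linear price makes the analogue of the last problem tractable.

**Contributions:** We study acyclic games whose policies depend only on the position and may be randomized. We first show that, if the book is abandoned at its first miss, finding a best book against a fixed policy reduces to submodular minimization. We then give a construction which embeds exponentially large matrix games in the choice of books. It yields a tight, unconditional $2^{\Omega(n)}$ deterministic time bound for the exact value, hardness of approximation at three scales of accuracy, and equilibria with exponential support. The lower bounds hold whether or not the book is consulted again after a miss. When it is not, we match the bound at inverse polynomial accuracy with an algorithm using an NP oracle.

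## 2 Definitions

### 2.1 Background

A **position game** is a finite directed acyclic graph on $n$ **positions**. Each terminal position has a utility $u\in[0,1]$ for player 1, and player 2 receives $1-u$. The other positions are divided into sets $V_1,V_2$ according to who moves. Player 1 moves at the root, turns alternate, and there are no chance nodes. A **history** is a path from the root. We write $L$ for the greatest length of a history and $A$ for the greatest out-degree.

A **positional policy** gives a distribution over moves at each position. We fix an **ordinary policy** $\sigma_i$ for each player and a **precomputed policy** $\sigma_{pre}$, all positional, together with prices $\lambda_1,\lambda_2\in(0,1]$. The game is **explicit** if all of this data is listed as an input of length $N$, with rational numbers in binary.

In a zero sum game, two mixed strategies form an **$\epsilon$-Nash equilibrium** if neither player can gain more than $\epsilon$ by deviating. Algorithms output mixed strategies as lists. The payoff of an $\epsilon$-Nash equilibrium is within $\epsilon$ of the value, so hardness of approximating the value implies hardness of finding an equilibrium.

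### 2.2 Memorizing Histories and Memorizing Positions

We begin with the meta-precomputation game of [Orton, 2021].

**Definition 1.** In the **history game**, each player $i$ simultaneously picks a prefix closed set $S_i$ of histories at which they move. They play $\sigma_{pre}$ on $S_i$ and $\sigma_i$ elsewhere. Player 1 maximizes, and player 2 minimizes,

$$U(S_1,S_2)=\mathbb E[u]-\lambda_1|S_1|+\lambda_2|S_2|.$$

**Definition 2.** In the **book game**, player $i$ instead picks a **book** $S_i\subseteq V_i$, and the payoff is given by the same formula. There are two natural ways to use a book.

1. Under the **first-miss rule**, player $i$ plays $\sigma_{pre}$ until they first have to move outside $S_i$, and plays $\sigma_i$ from then on. Until that moment they are **in book**.
2. Under the **persistent rule**, player $i$ plays $\sigma_{pre}$ at every position of $S_i$, and $\sigma_i$ at every other position.

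The first-miss rule is the counterpart of prefix closure. On a tree it gives back the history game, once unreachable entries are discarded.

As a baseline, Orton's pruning of unlikely histories can be combined with linear programming, as in the sequence form [Koller et al., 1994].

**Lemma 1.** *For an explicit game, an exact equilibrium of the history game can be computed in time polynomial in $N$, $1/\lambda_1$ and $1/\lambda_2$. In it, player $i$ mixes at most $1+(L+1)^3/\lambda_i$ sets.*

All proofs are in the technical appendix.

### 2.3 Examples

**Example 1.** Consider a game of $k$ stages. In each, player 1 moves, player 2 picks one of two replies by a fair coin, player 1 moves again, and a forced reply merges the two lines. Player 1 then has a final move, which wins. Suppose $\sigma_{pre}$ follows this plan, while $\sigma_1$ always loses at once. A book of $3k+1$ positions wins with certainty. A set of $B$ histories wins with probability at most $B2^{-k}$, since $2^k$ equally likely histories lead to the final move.

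## 3 When Can A Best Book Be Found Efficiently?

Fix the policy $\sigma_2$. The dynamic program of [Orton, 2021] treats different subtrees separately, which fails when they share entries. However, under the first-miss rule, entries help each other: memorizing one position makes the positions before and after it more attractive.

This is not literally true, because an entry can do harm where $\sigma_{pre}$ leads into a line that the player has not prepared. We therefore let the player ignore harmful entries. This leaves the optimum unchanged and makes the payoff a supermodular function of the book.

**Theorem 1.** *Under the first-miss rule, consider maximizing $\mathbb E[u]-\lambda_1|S|$ over books $S$ against a fixed positional policy $\sigma_2$.*

1. *For an explicit game, an optimal book can be computed in time polynomial in $N$.*
2. *Suppose the policies are oracles which return the distribution of the next position, and equal positions can be recognized. Then an $\epsilon$-optimal book can be found with probability $1-\delta$ using $\mathrm{poly}(A,L,1/\lambda_1,1/\epsilon,\log(1/\delta))$ oracle calls and arithmetic operations, independently of $n$.*

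Thus Orton's Theorem 3 extends to books. The linear price matters here. With a hard limit on $|S|$, let $\sigma_{pre}$ follow a Markov chain, let $\sigma_1$ lose at once, and give player 2 only forced moves. The result is the NP-complete problem of [Funke et al., 2020, Theorem 4.5]. The first-miss rule matters too, as we will see in Theorem 5.

## 4 How Hard Are Equilibria Between Books?

We want the two books to encode bit strings $x$ and $y$, and the play to evaluate a function of these strings. We describe such functions as follows.

**Definition 3.** A **program** is a Markov chain on $s$ nodes arranged in $\ell$ layers. It starts at a single node in the first layer and moves one layer per step. Each node is labelled by the constant $1$, a Boolean variable $x_j$, or a Boolean variable $y_j$. Each node of the last layer also has an output in $[-1,1]$. The program **computes**

$$F(x,y)=\mathbb E\left[\text{output}\times\text{product of the labels visited}\right].$$

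We let $d\ge1$ bound the in-degrees, and let $\rho\in[1/s,1]$ bound the probability of visiting any one node labelled by a variable.

A variable may label many nodes, and each of them needs its own position. We must therefore make its owner memorize either all of these copies or none. For this we add a second route through the copies, which pays back their price exactly when all are memorized.

The two routes share positions, so something has to remember which one the play is on. Under the first-miss rule, we store this bit in whether the *opponent* is still in book. Under the persistent rule no such bit exists. There we test the copies one at a time, and cancel the unwanted plays against a second copy of the program with the opposite sign.

**Theorem 2.** *Fix either rule. Given a program computing $F$, one can construct in polynomial time a rational $c$ and an explicit game with $\Theta(s)$ positions, utilities in $\{0,\frac12,1\}$ and $\lambda_1=\lambda_2=1/(108s)$, with the following property. Successively deleting strictly dominated books reduces the book game to one book $S_1(x)$ for each $x$ and one book $S_2(y)$ for each $y$, and*

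$$U(S_1(x),S_2(y))=c+\eta F(x,y).$$

*Here $\eta=1/(864s\rho)$ under the first-miss rule, and $\eta=(100d)^{-\ell}/(432s\rho)$ under the persistent rule. If no variable labels more than $k\geq1$ nodes, then $L=O(\ell k)$. Under the first-miss rule, at the cost of allowing $L=O(s)$, one can also make $\sigma_{pre}$ minimax optimal at every position.*

Deleting strictly dominated strategies preserves the value and the set of equilibria. We call explicit games **standard** when, as here, their utilities lie in $\{0,\frac12,1\}$ and $\lambda_1=\lambda_2=\Theta(1/n)$. We will apply Theorem 2 to two kinds of program.

**Lemma 2.**

1. *If $Q$ is a sum of $t$ monomials of degree at most 3 with coefficients in $[-M,M]$, then $Q/(tM)$ is computed by a program with $s=3t+1$, $\rho=1/t$, $\ell=4$ and $d=1$.*
2. *If $Q$ takes values in $[-1,1]$ and has a layered deterministic branching program of constant width and $m$ steps, then $3^{-m}Q$ is computed by a program with $s,\ell=\Theta(m)$ and $d=O(1)$.*

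Under either rule, $\eta$ is at least an absolute constant in the first case, and at least $2^{-O(m)}$ in the second.

### 4.1 How Many Books Must Be Mixed?

A central message of [Orton, 2021] is that preparation forces players to randomize. By Lemma 1, entropy $O(\log(L/\lambda_i))$ always suffices for choosing which histories to memorize. Choosing a book can require exponentially more.

**Theorem 3.** *Under either rule, there are arbitrarily large standard games whose book game has a unique equilibrium, in which each player mixes uniformly over $2^{\Omega(n)}$ books.*

There are at most $2^n$ books, so only the constant in the exponent can be improved.

### 4.2 Computing Equilibria

A mixture of exponentially many books can describe an exponentially long computation. Following [Feigenbaum et al., 1995], we let one player's mixed strategy be a proposed solution of a linear system, while the other player names a constraint. The constraints can be recognized in constant width, so Theorem 2 gives a game whose size is linear in the space used by the computation.

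**Theorem 4.** *Under either rule, an exact equilibrium of an explicit book game can be computed in time $2^{O(n)}\mathrm{poly}(N)$. Moreover, there are constants $\alpha,C>0$ such that, even for standard games:*

1. *Deciding whether the value exceeds a given rational is EXP-complete, and no deterministic algorithm does so in time $2^{\alpha n}\mathrm{poly}(N)$.*
2. *Approximating the value within $2^{-Cn}$ is EXP-hard.*

Lemma 1 solves the history game on these same inputs in polynomial time. The exponential gap between the two ways of counting memory therefore needs no complexity assumption. Under the first-miss rule, it remains when $\sigma_{pre}$ is a perfect player.

Orton's Theorem 4 allows time polynomial in $1/\epsilon$, so it remains to treat coarser accuracy. Like [Zhang et al., 2023], we make the players compete to name the largest satisfying assignment of a formula. To keep the gap inverse polynomial, we compare the assignments through fingerprints of their prefixes. For the upper bound, we write the payoff as an inner product of vectors whose dimension is exponential but whose norm is small.

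**Theorem 5.**

1. *Under either rule, approximating the value of a standard book game within $n^{-C}$ is $\mathsf{P}^{\mathsf{NP}}$-hard, for some constant $C$.*
2. *Under either rule, there is a constant $\epsilon_0>0$ such that approximating the value within $\epsilon_0$ is NP-hard, even for standard games of constant length. Under the Exponential Time Hypothesis, it cannot be done in time $2^{n^{1-\delta}}\mathrm{poly}(N)$ for any $\delta>0$. Under the persistent rule, the same holds for the value of a best book against a fixed positional policy.*
3. *Under the first-miss rule, an $\epsilon$-Nash equilibrium of an explicit book game can be computed in deterministic time $\mathrm{poly}(N,1/\epsilon)$ with an NP oracle.*

In particular, under the first-miss rule, a deterministic $\mathrm{poly}(N,1/\epsilon)$ equilibrium algorithm exists if and only if $\mathsf P=\mathsf{NP}$. A randomized algorithm for books with the guarantee of Orton's Theorem 4 would imply $\mathsf{NP}\subseteq\mathsf{BPP}$.

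## 5 Conclusion

Counting positions separates two problems which are both easy when histories are counted. Under the first-miss rule, preparing against a fixed engine remains tractable. Once both sides prepare, even a game which backward induction solves at once can have a value that takes exponential time to determine. Our hard instances use randomized policies, and we have not classified the deterministic case. We also leave open how large $\epsilon_0$ can be, and whether part 3 of Theorem 5 holds under the persistent rule.

## A Technical Appendix

For $j=(j_1,j_2)$ with $0\le j_i\le L$, let $\pi_j(h)$ be the probability of history $h$ when each player $i$ uses $\sigma_{pre}$ for their first $j_i$ moves and $\sigma_i$ afterwards. We write $[E]$ for the indicator of $E$, and $a_+=\max(a,0)$.

**Proof of Lemma 1.**

Let $W_i$ be the set of histories $h$ of player $i$ with $\max_j\pi_j(h)\ge\lambda_i$. It is prefix closed. Since $\sum_h\pi_j(h)\le L+1$ for each $j$, we have $|W_i|\le(L+1)^3/\lambda_i$, and $W_i$ can be listed by a search from the root.

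Under any pair of pure strategies, the probability of $h$ equals some $\pi_j(h)$. Replacing $S_i$ by $S_i\cap W_i$ therefore changes the expected utility by at most $\lambda_i|S_i\setminus W_i|$, which is the amount saved. So we may restrict to $S_i\subseteq W_i$.

Let $x$ be the indicator vector of $S_1$, and let $h_1,\dots,h_m$ be player 1's histories along a terminal history $z$. Put $x(h_0)=1$ and $x(h_{m+1})=0$. Then $x(h_{j_1})-x(h_{j_1+1})$ indicates that exactly $j_1$ of these moves are precomputed. The same holds for player 2, so $U$ is affine in each player's indicator vector. Its coefficients are determined by its values on the empty set and on the prefix closures of single histories. Each such value is computable by backward induction in polynomial time.

The convex hull of the indicator vectors consists of the vectors in $[0,1]^{W_i}$ which do not increase along histories. Indeed, such a vector is a mixture of its level sets, of which there are at most $|W_i|+1$. We are left with a bi-affine saddle point problem over two explicit polytopes, which is a linear program. ∎

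**Proof of Theorem 1.**

Call a set function $g$ *good* if it is nondecreasing and supermodular, where the latter means $g(S\cup S')+g(S\cap S')\ge g(S)+g(S')$. Good functions are closed under nonnegative combinations and adding constants. We need two more standard closure properties (see [Topkis, 1998]).

First, if $g$ is good, so is $g_+$. To see this, put $\Delta=g(S')-g(S\cap S')\ge0$. Then

$$g(S\cup S')_+-g(S)_+\ \ge\ (g(S)+\Delta)_+-g(S)_+\ \ge\ g(S')_+-g(S\cap S')_+,$$

where the last step uses convexity and $g(S)\ge g(S\cap S')$.

Second, if $g\ge0$ is good, so is $S\mapsto[v\in S]g(S)$. The required inequality is supermodularity of $g$ when $v$ lies in both sets, monotonicity when it lies in one, and trivial when it lies in neither.

Let $b(v)$ be the expected utility of $(\sigma_1,\sigma_2)$ from $v$. For $v\in V_1$, let $p(v,\cdot)$ be the distribution of the next terminal or $V_1$ position when $\sigma_{pre}$ moves at $v$ and $\sigma_2$ replies. Set $f_v=R_v=b(v)$ at terminals, and for $v\in V_1$ define

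$$f_v(S)=b(v)+[v\in S]\Big(\sum_w p(v,w)f_w(S)-b(v)\Big),$$

$$R_v(S)=b(v)+[v\in S]\Big(\sum_w p(v,w)R_w(S)-b(v)\Big)_+.$$

The expected utility of book $S$ is $f_{root}(S)$. By backward induction, $f_v\le R_v$ and every $R_v$ is good.

Hence $\lambda_1|S|-R_{root}(S)$ is submodular, and a minimizer $S$ can be found with polynomially many evaluations and arithmetic operations [Schrijver, 2000]. Let $S'$ consist of those $v\in S$ for which the parenthesis in $R_v(S)$ is positive. Backward induction gives $f_v(S')=R_v(S)$ for all $v$. Since $|S'|\le|S|$ and $f\le R$, the book $S'$ is optimal. This proves part 1. The argument works for arbitrary numbers $b(v)$, and for books restricted to any given set of positions.

For part 2, every position of an optimal book is visited with probability at least $\lambda_1$ when $\sigma_{pre}$ plays $\sigma_2$, since otherwise deleting it would help. At most $L/\lambda_1$ positions have this property. Sample $\lceil\lambda_1^{-1}\ln(2L/(\lambda_1\delta))\rceil$ such games, and let $D$ be the set of $V_1$ positions seen. With probability at least $1-\delta/2$, it contains all of them.

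Now use rollouts to estimate $b$ within $\epsilon/2$ at every position at most two moves from $D$. By Hoeffding's inequality, polynomially many rollouts give total failure probability at most $\delta/2$. For $S\subseteq D$, the number $f_{root}(S)$ is a weighted average of these values of $b$, so the estimates change it by at most $\epsilon/2$. Applying part 1 to the estimates gives an $\epsilon$-optimal book. ∎

**Proof of Theorem 2.**

Put $\lambda=1/(108s)$ and $\theta=\lambda/(2\rho)\le1/216$. Player 1 owns the variables $x_j$ and player 2 owns the variables $y_j$. The legal moves at a position are those used by one of its two policies. Gains are measured for the player whose book is being changed.

*Construction for the first-miss rule.* Order the nodes by layer, breaking ties arbitrarily. Replace each node by a block of four positions, as follows.

| Label of the node | 1st (player 1) | 2nd (player 2) | 3rd (player 1) | 4th (player 2) |
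|---|---|---|---|---|
| $1$ | guard | guard | guard | guard |
| $x_j$ | copy of $x_j$ | switch | guard | guard |
| $y_j$ | guard | copy of $y_j$ | switch | guard |

The policy $\sigma_{pre}$ walks through the block and then enters the next block according to the program. After a block of the last layer with output $o$, it ends the game: player 1 wins with probability $\frac12+\frac o4$ and loses otherwise. The ordinary policy of the player to move acts as follows.

- At a guard, it loses at once.
- At a copy, it draws at once.
- At a switch, it jumps to the next copy of the block's variable, and loses at once if there is none.

Add two more guards $r_1,r_2$ and two positions $e_1,e_2$, where the subscript is the owner. The root is $r_1$.

- At $r_1$, $\sigma_{pre}$ moves to $e_2$ with probability $1/9$, moves to $r_2$ with probability $1/3$, and otherwise draws.
- At $r_2$, $\sigma_{pre}$ moves to $e_1$ with probability $1/3$, enters the starting block with probability $3\theta$, and otherwise draws.
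- At $e_i$, $\sigma_{pre}$ loses at once. The policy $\sigma_i$ moves to each of the opponent's guards and switches in the blocks with probability $54\lambda$. For each variable of the opponent, with $k$ copies say, it moves to the first copy with probability $18k\lambda$. Otherwise it draws.

The opponent has $2s$ positions in the blocks, so the probabilities listed for $\sigma_i$ at $e_i$ sum to at most $108s\lambda=1$. Turns alternate, and the graph is acyclic. Jumps never decrease the layer, and consecutive jumps visit copies of one variable. This gives the bound $L=O(\ell k)$.

*Step 1: the opening positions.* A book without $r_1$ loses at once, and adding $r_1$ gains at least $\frac59\cdot\frac12>\lambda$. Once player 1 memorizes $r_1$, adding $r_2$ gains at least $\frac13\cdot\frac13\cdot\frac12>\lambda$. Removing $e_i$ saves $\lambda$ and cannot worsen the outcome. So we delete all books which omit $r_i$ or contain $e_i$.

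A play which enters the blocks is now of one of two kinds.

- With probability $\theta$, it is a *run*, which enters the starting block with both players in book.
- Otherwise it is a *test* of one player, who is in book while the opponent is not. Each guard and switch in the blocks is tested with overall probability $6\lambda$. A variable with $k$ copies is tested with overall probability $2k\lambda$.

*Step 2: guards.* Adding a missing guard changes only plays which its owner was losing. In the test of this guard, the move of $\sigma_{pre}$ leads to an opposing guard, an opposing copy, or the end of the game. These give the owner $1$, $\frac12$ and at least $\frac14$ in expectation, respectively. The net gain is at least $6\lambda/4-\lambda>0$. We delete all books which omit a guard.

*Step 3: switches.* In the test of a switch, its owner wins if it is memorized, since the next position is an opposing guard. If it is not memorized, the owner gets at most a draw. Adding the switch thus gains at least $3\lambda$ in this test.

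The only other way to reach the switch is by a move of $\sigma_{pre}$ from the preceding copy, so the opponent is in book. The entry matters only if its owner is in book too. The play is then a run which has followed the program, and this has probability at most $\theta\rho=\lambda/2$. The net gain is at least $3\lambda-\lambda/2-\lambda>0$. We delete all books which omit a switch.

*Step 4: copies.* A run now follows the program, and ends in a draw if it meets a missing copy. Tests of guards and switches end within two moves of their starting position, with outcomes independent of the remaining books. The test of a variable is won by its owner if all $k$ copies are memorized, and is drawn otherwise.

Suppose a book holds $t$ of these copies, with $0<t<k$. Removing them leaves the test drawn, saves $t\lambda$, and loses at most $t\theta\rho=t\lambda/2$ in runs. We delete all such books.

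The remaining books correspond to assignments, where a variable is $1$ if all its copies are memorized. Setting it to $1$ costs $k\lambda$ and gains $2k\lambda\cdot\frac12$ in its test, and these cancel. A run has expected utility $\frac12+\frac14F(x,y)$. Hence $U=c+\frac\theta4F$, and $\theta/4=1/(864s\rho)$. We obtain $c$ by evaluating one pair of books.

*Making $\sigma_{pre}$ optimal.* Replace the terminal at which player $i$ loses by a path of $2/\lambda+4$ forced moves, entered at its first or second position according to whose turn it is. End the path at a position of player $i$ where $\sigma_{pre}$ draws and $\sigma_i$ loses. Every nonterminal position now has minimax value $\frac12$, and $\sigma_{pre}$ always preserves this value.

A book with more than $1/\lambda$ entries is strictly dominated by the empty book. Once these are deleted, nobody can reach the end of a path in book. The new positions are then useless, so books containing them are strictly dominated. What remains is the previous book game, whose books all have at most $2s+2\le1/\lambda$ entries.

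*Construction for the persistent rule.* Call a position *neutral* if its two policies agree. Memorizing it is strictly dominated, so it acts as a chance node. Giving each position a neutral predecessor belonging to the other player lets us ignore alternation.

Take two copies of the program, and negate the outputs of the second. Each node becomes a position. Suppose a variable $\xi$ labels $k$ nodes in the two copies together. Its owner moves at these nodes, and also owns a path $C_1(\xi)$ of $k$ positions and a path $C_0(\xi)$ of $2k$ positions. On these paths the ordinary policy loses at once, while $\sigma_{pre}$ moves forward and finally draws.

Let $\kappa=1/(100d)$. To *advance* means to take a step of the program or, in the last layer, to end in a win or loss with expected utility $\frac12+\frac o2$.

- At a node labelled $\xi$, $\sigma_{pre}$ advances with probability $\kappa$ and otherwise enters $C_1(\xi)$. The ordinary policy draws with probability $\kappa$ and otherwise enters $C_0(\xi)$.
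- A node labelled $1$ is neutral. It advances with probability $\kappa$ and otherwise draws.
- The root is neutral. It starts a *test* at each node labelled by a variable with probability $8\lambda$. It starts a *run* at the first node of the first program with probability $\theta$. Otherwise it draws.

Call a test *direct* if it enters a path immediately. At each node labelled by a variable, this has probability $8\lambda(1-\kappa)$ whatever the books. All other plays through that node have total probability at most

$$\theta\rho+8\lambda\Big(\kappa+\sum_{j\ge1}(\kappa d)^j\Big)<\lambda. \tag{1}$$

Encode $\xi=1$ by memorizing its $k$ nodes and $C_1(\xi)$, and encode $\xi=0$ by memorizing only $C_0(\xi)$. Both encodings cost $2k\lambda$, and both draw all direct tests of $\xi$. Every other choice on these positions is strictly dominated, as the following cases show.

- If both paths are fully memorized, changing to an encoding saves at least $k\lambda$. By (1), it loses less than $k\lambda$.
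- If neither is, changing to an encoding gains $4k\lambda(1-\kappa)>3k\lambda$ in direct tests. It costs at most $2k\lambda$, and loses less than $k\lambda$ elsewhere.
- If exactly one is, remove any entries on the other path, which saves memory and changes no outcome. Then correct each node which disagrees with the memorized path. Each correction gains more than $3\lambda$ in its direct test, costs at most $\lambda$, and loses less than $\lambda$ elsewhere.

When all variables are encoded, every play which enters a path is drawn. Tests at corresponding nodes of the two programs deviate from $\frac12$ by opposite amounts, so they cancel. A run has expected utility $\frac12+\frac12\kappa^\ell F(x,y)$. Thus $\eta=\theta\kappa^\ell/2$, as claimed. The bounds on size and length are immediate. ∎

**Proof of Lemma 2.**

For part 1, let the starting node, labelled $1$, choose uniformly among $t$ disjoint paths of three nodes. Label each path by the variables of one monomial, padded with $1$s. Its output is the coefficient divided by $M$.

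For part 2, suppose a node $v$ of the branching program reads $\xi$ and moves to $v_0$ or $v_1$. The functions computed from these nodes satisfy

$$Q_v=Q_{v_0}+\xi Q_{v_1}-\xi Q_{v_0}.$$

Create nodes $(v,+)$ and $(v,-)$, labelled $1$. From $(v,\pm)$, move uniformly to one of three new nodes with labels $1,\xi,\xi$. These lead to $(v_0,\pm)$, $(v_1,\pm)$ and $(v_0,\mp)$ respectively. At a sink $v$, let $(v,\pm)$ output $\pm Q_v$. By induction, $(v,\pm)$ computes $\pm3^{-j}Q_v$ when $j$ steps remain. ∎

**Proof of Theorem 3.**

The function $[x=y]$ on $k$-bit strings has a branching program of width 3 with $2k$ steps. Lemma 2 and Theorem 2 give a game with $n=\Theta(k)$ which reduces to a constant plus a positive multiple of the $2^k\times2^k$ identity matrix. In the identity game, player 1 guarantees the smallest probability in their mixture, and player 2 concedes the largest probability in theirs. So the uniform mixture is the only optimal strategy for either player. ∎

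**Proof of Theorem 4.**

The payoff matrix has at most $2^n$ entries. Each is computed by backward induction, keeping track of who is in book. Linear programming gives the upper bound, and hence membership in EXP.

For the lower bounds, fix a one-tape Turing machine using $m$ cells, which include its input. Each nonhalting configuration has two successors, possibly equal. Depending on the control state, the successor is chosen by a fair coin or by a prover who sees the configuration. Let $T=2^{O(m)}$, with $T+1$ a power of two.

A *state* is a configuration together with a counter $t\in\{0,\dots,T\}$. The counter increases at each step, and states with $t=T$ have no successors. Encode states as strings of $k=\Theta(m)$ bits, listing the counter and then the cells, with the control state written in the scanned cell. Let $V(a)$ be the greatest probability with which the prover can reach an accepting state from $a$. Let $a_0$ be the initial state, and fix $p\in\{\frac12,1\}$.

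Player 2 chooses a triple $y=(a,b,b')$ of $k$-bit strings. It names an affine function $g_y$ of a vector $z$ indexed by $\{0,1\}^k$.

- If $a$ is a coin state with successors $b,b'$, or a prover state of which $b=b'$ is a successor, then $g_y(z)=z(a)-\frac12z(b)-\frac12z(b')$.
- If $a$ is an accepting state, then $g_y(z)=z(a)-1$.
- For every other triple, $g_y(z)=p-z(a_0)$.

Player 1 chooses $x=(\beta,e)\in\{0,1\}\times\{0,1\}^k$. It names the vector $z_x$ which is $2^{k+1}\beta$ at $e$ and zero elsewhere. The payoff is

$$Q(x,y)=2^{-k-1}g_y(z_x)\in[-1,1].$$

This number is determined by $\beta$, the case which applies to $y$, and which of $a,b,b',a_0$ equal $e$. All of these can be found with constant memory in one parallel scan of the strings, with $a_0$ built into the layers. So $Q$ has a branching program of constant width and $4k+1$ steps.

A mixed strategy of player 1 gives a vector $z=\mathbb E z_x\ge0$, and earns $2^{-k-1}g_y(z)$ against $y$. Every vector with entries in $[0,2]$ arises in this way. Put $\gamma=(p-V(a_0))/(T+2)$.

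If $\gamma>0$, take $z(a)=V(a)+(T+1-t)\gamma$ at each state with counter $t$, and $z=0$ at other strings. Its entries lie in $[0,2]$, and $g_y(z)\ge\gamma$ in all three cases. The value of $Q$ is then at least $2^{-k-1}\gamma$.

If $\gamma\le0$, the value of $Q$ is at most $0$. Otherwise some $z\ge0$ has $g_y(z)>0$ for all $y$. Backward induction on the first two cases gives $z\ge V$ on all states, and the third case then gives $p>V(a_0)$, a contradiction.

By Lemma 2 and Theorem 2, we obtain in time $\mathrm{poly}(m)$ a standard game with $n=\Theta(m)$. Its value is at most $c$ if $V(a_0)\ge p$, and at least $c+2^{-O(m)}(p-V(a_0))$ otherwise.

For part 1, every language in $\mathsf{DTIME}(2^{O(r)})$, where $r$ is the input length, has an alternating machine using space $m=O(r)$ [Chandra et al., 1981]. Give the existential choices to the prover and the universal choices to the coin, and let $T$ exceed the number of configurations. The input is accepted exactly when $V(a_0)=1$. Taking $p=1$ reduces the complement of the language to our problem, with $n=O(r)$. This class contains an EXP-complete language, which proves completeness. By the time hierarchy theorem, it also contains a language not decidable in time $O(2^r)$. This rules out time $2^{\alpha n}\mathrm{poly}(N)$ for small enough $\alpha$.

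For part 2, every language in EXP has a public-coin interactive proof whose verifier uses polynomial space and exponential time [Fortnow and Lund, 1993]. This is a machine as above with $m=\mathrm{poly}(r)$, for which $V(a_0)\ge\frac23$ on members and $V(a_0)\le\frac13$ on nonmembers. Take an EXP-complete language and $p=\frac12$. The values in the two cases then differ by at least $2^{-O(n)}$. ∎

**Proof of Theorem 5.**

The indicator that a clause with at most three literals is violated is a sum of at most eight monomials, each of degree at most 3 with coefficient $\pm1$. We use this in the first two parts.

*Part 1.* Given a formula on $k$ variables, call $a\in\{0,1\}^k$ *feasible* if it is satisfying or all zero. Let $a^*$ be the lexicographically greatest feasible string. Deciding whether $a^*_k=1$ is $\mathsf{P}^{\mathsf{NP}}$-complete [Krentel, 1988].

Take a prime $q\in[4k^2,8k^2]$. For $i\le k$, $r,b\in\mathbb F_q$ and $e\in\{0,1\}$, define

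$$h_{i,r}(a)=\sum_{j<i}a_jr^j\in\mathbb F_q,\qquad X_{i,r,b,e}=[h_{i,r}(a)=b\text{ and }a_i=e].$$

Take a polynomial size circuit of fan-in two which computes all these bits and the feasibility of $a$. Player 1's string $x$ has one bit for each input and each gate. There is a 3CNF formula which holds exactly when all gate bits are correct and $a$ is feasible. Let $E(x)$ count its violated clauses. Player 2's string $y$ has the same form, with input $a'$ and bits $Y_{i,r,b,e}$. Define

$$G(x,y)=\frac1q\sum_{i,r,b}\big(X_{i,r,b,1}Y_{i,r,b,0}-X_{i,r,b,0}Y_{i,r,b,1}\big),$$

$$Q(x,y)=G(x,y)+\tfrac12a_k-M\,E(x)+M\,E(y),\qquad M=4kq+3.$$

We always have $|G+\frac12a_k|\le2kq+1$. So for either player, any string with $E>0$ is strictly dominated by any string with $E=0$. When $E(x)=E(y)=0$,

$$G=\sum_i(a_i-a'_i)\Pr_r\left[h_{i,r}(a)=h_{i,r}(a')\right].$$

This is $0$ if $a=a'$. Otherwise, the first index at which the strings differ contributes $1$ if $a>a'$ and $-1$ if $a<a'$. Each later index contributes at most $k/q$ in absolute value, because a nonzero polynomial of degree below $k$ has fewer than $k$ roots. Hence $G\ge\frac34$ if $a>a'$, and $G\le-\frac34$ if $a<a'$.

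It follows that $a=a'=a^*$ is a saddle point, with value $a^*_k/2$. The function $Q$ is a sum of $t=\mathrm{poly}$ monomials of degree at most 3, with coefficients in $[-M,M]$. Lemma 2 and Theorem 2 give a standard game of value $c+\eta a^*_k/(2tM)$. Since $n=\Theta(t)$ and $t\ge kq$, the two possible values differ by $\Omega(n^{-2})$.

*Part 2.* We use the PCP theorem of [Dinur, 2007] in its usual bounded occurrence form. It maps a 3CNF formula with $r$ clauses, in polynomial time, to one with $m=r\,\mathrm{polylog}(r)$ clauses in which each variable occurs $O(1)$ times. Satisfiable formulas stay satisfiable. For the others, every assignment violates at least $\gamma m$ clauses, where $\gamma>0$ is an absolute constant.

Let $Q(x)$ be minus the number of violated clauses, padded with zero terms to $t=8m$ monomials. Lemma 2 and Theorem 2 give a standard game with $n=\Theta(m)$ and $L=O(1)$. Its value is either $c$ or at most $c-\eta\gamma/8$, which is a constant gap. This proves NP-hardness. The Exponential Time Hypothesis excludes time $2^{o(r)}$ for 3SAT [Impagliazzo et al., 2001], which gives the time bound.

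Player 2 has no variables here. Under the persistent rule all their positions are neutral, so they play the fixed policy $\sigma_2$.

*Part 3.* For a terminal history $z$, let $J_i(S,z)$ be the number of moves along $z$ which player $i$ takes from book $S$. We use coordinates $(z,j)$, where each $j_i$ is at most the number of moves of player $i$ along $z$. Define

$$\phi(S)_{z,j}=\sqrt{\pi_j(z)}\,[J_1(S,z)=j_1],\qquad \psi(S')_{z,j}=\sqrt{\pi_j(z)}\,u(z)\,[J_2(S',z)=j_2].$$

Append the coordinates $(-\lambda_1|S|,1)$ to $\phi(S)$ and $(1,\lambda_2|S'|)$ to $\psi(S')$. Then $U(S,S')=\langle\phi(S),\psi(S')\rangle$. There are at most $n^2$ choices of $j$, and $\sum_z\pi_j(z)\le1$ for each. So all these vectors have squared norm at most $B=3n^2$.

We never write the vectors out. For two books $S,S''$ of player 1, the contribution of $j$ to $\langle\phi(S),\phi(S'')\rangle$ is the $\pi_j$-probability that $J_1(S,z)=J_1(S'',z)=j_1$ and player 2 makes at least $j_2$ moves. This is computable in polynomial time by dynamic programming over positions and move numbers.

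Let $T=\lceil3B/\epsilon\rceil^2$. In round $t=1,\dots,T$, we do two things.

1. Find a list of $T$ books of player 1 whose average vector $w_t$ maximizes
$$\Phi_t(w)=\sum_{r<t}\langle w,\psi_r\rangle-\frac{\sqrt T}{2}\|w\|^2.$$
2. Find a book of player 2 whose vector $\psi_t$ minimizes $\langle w_t,\psi_t\rangle$.

Both objectives are computable in polynomial time and have a common denominator of polynomial length. Binary search with the NP oracle therefore finds both optima exactly.

Let $w^*_t$ maximize $\Phi_t$ over the whole convex hull of the vectors $\phi(S)$. Sample $T$ books independently from a mixture representing $w_t^*$. Their average loses at most $\frac{\sqrt T}{2}\cdot\frac BT$ in expected objective, so $w_t$ loses no more than this. Strong concavity gives

$$\Phi_t(w^*_t)-\Phi_t(w_t)\ge\frac{\sqrt T}2\|w_t-w^*_t\|^2.$$

Hence $\|w_t-w^*_t\|^2\le B/T$, and so $|\langle w_t-w^*_t,\psi_t\rangle|\le B/\sqrt T$.

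The points $w^*_t$ are the iterates of follow-the-regularized-leader with a $\sqrt T$-strongly convex regularizer. Its regret bound [Shalev-Shwartz, 2012] gives, for every $w$ in the hull,

$$\sum_t\langle w-w^*_t,\psi_t\rangle\le\frac{\sqrt T}2\|w\|^2+\frac1{\sqrt T}\sum_t\|\psi_t\|^2\le\tfrac32B\sqrt T.$$

Let $\bar w$ and $\bar\psi$ be the averages of the $w_t$ and the $\psi_t$. Each $\psi_t$ is a best response to $w_t$, so for all books $S,S'$ we get

$$\langle\phi(S),\bar\psi\rangle-\langle\bar w,\psi(S')\rangle\le\frac1T\sum_t\langle\phi(S)-w_t,\psi_t\rangle\le\frac{5B}{2\sqrt T}\le\epsilon.$$

The uniform mixtures of the books found therefore form an $\epsilon$-Nash equilibrium. ∎
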